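\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A short solution of the inverse eigenvalue problem\\
for symmetric anti-bidiagonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holtz proved that the spectra of real symmetric anti-bidiagonal matrices with
positive entries on the two antidiagonals are exactly the tuples
$\lambda_1>-\lambda_2>\cdots>(-1)^{n-1}\lambda_n>0$, and that each tuple comes
from only one such matrix. A short, self-contained proof is given. The
anti-bidiagonal structure is expressed by the vanishing of odd moments. This
is a Vandermonde system, and its explicit solution yields necessity and, with
one Gram--Schmidt orthogonalization, existence and uniqueness.
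\end{abstract}

\section{Introduction}

This note gives an elementary proof of Holtz's description~\cite{H} of the
spectra of the symmetric {\em anti-bidiagonal\/} matrices
\begin{equation}
A=\begin{bmatrix}
0&0&\cdots&0&a_n\\
0&0&\cdots&a_{n-2}&a_{n-1}\\
\vdots&\vdots&&\vdots&\vdots\\
0&a_{n-2}&\cdots&0&0\\
a_n&a_{n-1}&\cdots&0&0
\end{bmatrix},\qquad a_1,\ldots,a_n>0.
\label{A}
\end{equation}
Thus $A_{ij}=a_{|i-j|+1}$ if $i+j\in\{n+1,n+2\}$, and $A_{ij}=0$ otherwise.

In~\cite{H}, necessity rests on the Gantmacher--Krein theory of sign-regular
matrices, and sufficiency on an inequality for symmetric functions and an
induction with interlacing polynomials. Tyaglov~\cite[Remark~4.9]{T} derives
the result from Wall's theorem on stable Schwarz matrices and a duality between
stable and self-interlacing polynomials. (He also cites one other proof,
reference~1 there, which I have not examined.) Another route is to double the
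matrix and appeal to the inverse theorem for persymmetric Jacobi matrices, for
which see de~Boor and Golub~\cite{BG}. The proof below needs no total
positivity, interlacing, stability criterion or inverse spectral theorem. All
three assertions are read off one identity,~(\ref{key}).

The tools are classical. The reordering of~(\ref{A}) into tridiagonal form
appears in~\cite[Section~2.6]{AK}. Moments are commonly expanded as sums over
walks~\cite{F}, and the link between a zero diagonal and vanishing odd moments
is familiar from symmetric orthogonal polynomials~\cite{C}. The
orthogonalization step and its uniqueness are the Lanczos construction and the
implicit~Q theorem~\cite{GV}; both are proved here. The closest earlier work is
on the persymmetric problem. Up to a common factor, the numbers $v_j^2$
in~(\ref{key}) are the weights of~\cite{BG} for the $2n$ nodes $\pm\lambda_j$,
restricted to every other node, and that restriction was used by Genest,
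Tsujimoto, Vinet and Zhedanov~\cite[Lemma~3.4]{GTVZ}, whose derivation relies
on interlacing. The simplification offered here is to obtain these numbers
directly from the odd moments, by an argument that runs in both directions.

All $a_j$ are positive throughout. As noted in~\cite{H}, other choices of signs
reduce to this one by a diagonal similarity and, if necessary, a change from
$A$ to $-A$.

\section{Definitions and notation}

Matrices are real and of order $n\geq1$, spectra are counted with multiplicity,
and empty products equal~$1$. The first coordinate vector is $e_1$.

A {\em Jacobi matrix\/} is a symmetric tridiagonal matrix $T$ whose codiagonal
entries $T_{k,k+1}$ are positive. Its {\em moments\/} are the numbers
$m_r:=(T^r)_{11}$.

The {\em QR factorization\/} of an invertible matrix $K$ is the unique
representation $K=QR$ with $Q$ orthogonal and $R$ upper triangular with positive
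diagonal. The columns of $Q$ arise from those of $K$ by the Gram--Schmidt
process. This factorization, the spectral theorem for symmetric matrices and
the invertibility of a Vandermonde matrix with distinct nodes are the only
results used in the proof.

\section{Results}

\begin{thm}[Holtz]\label{main}
A real $n$-tuple $\Lambda$ is the spectrum of a matrix~(\ref{A}) with all
$a_j>0$ if and only if its elements can be numbered so that
\begin{equation}
\lambda_1>-\lambda_2>\lambda_3>\cdots>(-1)^{n-1}\lambda_n>0.
\label{spec}
\end{equation}
In that case there is exactly one such matrix.
\end{thm}

\noindent{\bf Proof.} {\em Reduction.} List the rows and columns of $A$ in the
order $1,n,2,n-1,\ldots$. Neighbors in this list have sums $n+1$ and $n+2$
alternately, and differences $n-1,n-2,\ldots,1$. So $A$ becomes
\begin{equation}
T=\begin{bmatrix}
0&a_n&&&\\
a_n&0&a_{n-1}&&\\
&a_{n-1}&\ddots&\ddots&\\
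&&\ddots&0&a_2\\
&&&a_2&a_1
\end{bmatrix},\qquad a_1,\ldots,a_n>0,
\label{T}
\end{equation}
and it is enough to prove the theorem for these matrices.

Let $T$ be {\em any\/} Jacobi matrix, with diagonal $b_1,\ldots,b_n$ and
codiagonal $c_1,\ldots,c_{n-1}$. The moment $m_r$ is the sum of the products
$T_{i_0i_1}\cdots T_{i_{r-1}i_r}$ over all walks $1=i_0,i_1,\ldots,i_r=1$ with
steps $0$ or $\pm1$. If $r$ is odd, the walk must pause at some index $i$, and
its product contains the factor $b_i$. The only such walk of length $2k-1$ that
pauses at an index $i\geq k$ is $1,2,\ldots,k,k,\ldots,2,1$. Hence, for
$k=1,\ldots,n$,
\[
b_1=\cdots=b_{k-1}=0\quad\Longrightarrow\quad
m_{2k-1}=b_k\,(c_1\cdots c_{k-1})^2 .
\]
Applying this for $k=1,\ldots,n$ in turn shows that $T$ has the form~(\ref{T})
if and only if
\begin{equation}
m_1=m_3=\cdots=m_{2n-3}=0,\qquad m_{2n-1}=\gamma\quad\text{for some }\gamma>0.
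\label{odd}
\end{equation}

Now write $T=Q^{\top}DQ$ with $Q$ orthogonal and
$D=\diag(\lambda_1,\ldots,\lambda_n)$, and put $v:=Qe_1$. Then
$m_r=\sum_i v_i^2\lambda_i^r$, so~(\ref{odd}) says that
\begin{equation}
\sum_{i=1}^n v_i^2\lambda_i\,f(\lambda_i^2)
=\gamma\cdot(\text{coefficient of $t^{n-1}$ in $f$})
\label{poly}
\end{equation}
for all polynomials $f$ of degree less than $n$. For the polynomials
$f_j(t):=\prod_{i\neq j}(t-\lambda_i^2)$, this reads
\begin{equation}
v_j^2\,\lambda_j\prod_{i\neq j}(\lambda_j^2-\lambda_i^2)=\gamma>0,
\qquad j=1,\ldots,n.
\label{key}
\end{equation}
Conversely, (\ref{key}) forces the $\lambda_j^2$ to be distinct, so the $f_j$
form a basis of the polynomials of degree less than $n$, and~(\ref{poly})
follows. Thus {\em a Jacobi matrix $Q^{\top}DQ$ has the form~(\ref{T}) if and
only if the first column $v$ of $Q$ satisfies~(\ref{key}) for some~$\gamma$.}

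\medskip
{\em Necessity.} Diagonalize a matrix~(\ref{T}) so that
$|\lambda_1|\geq\cdots\geq|\lambda_n|$. By~(\ref{key}), these moduli are nonzero
and distinct. The product over $i\neq j$ in~(\ref{key}) then has exactly $j-1$
negative factors, so $\lambda_j$ has the sign $(-1)^{j-1}$. This
is~(\ref{spec}).

\medskip
{\em Sufficiency.} Assume~(\ref{spec}) and put
$D:=\diag(\lambda_1,\ldots,\lambda_n)$. The same count of signs shows that the
coefficient of $v_j^2$ in~(\ref{key}) is positive. So there is exactly one unit
vector $v$ with nonnegative entries that satisfies~(\ref{key}) for some
$\gamma$, and all its entries are positive. The matrix
\[
K:=[\,v,\;Dv,\;\ldots,\;D^{n-1}v\,]
\]
is $\diag(v_1,\ldots,v_n)$ times a Vandermonde matrix with distinct nodes, hence
invertible. Let $K=QR$ be its QR factorization, and let $q_1=v,q_2,\ldots,q_n$
be the columns of $Q$. Each $q_k$ is a combination of $v,\ldots,D^{k-1}v$ with
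positive last coefficient. For $k<n$, the vector $Dq_k$ is therefore a
combination of $v,\ldots,D^kv$, and so of $q_1,\ldots,q_{k+1}$, with positive
last coefficient. This means that the symmetric matrix $T:=Q^{\top}DQ$ is
positive on its subdiagonal and zero below it, so $T$ is a Jacobi matrix. It has
spectrum $\Lambda$, and by~(\ref{key}) it has the form~(\ref{T}).

\medskip
{\em Uniqueness.} Let $S$ be any matrix of the form~(\ref{T}) with spectrum
$\Lambda$, and write $S=U^{\top}DU$ with $U$ orthogonal. Changing the signs of
rows of $U$ does not affect $S$, so take $Ue_1$ nonnegative. This unit vector
satisfies~(\ref{key}) and hence equals $v$. Consequently
\[
K=U\,[\,e_1,\;Se_1,\;\ldots,\;S^{n-1}e_1\,].
\]
Since $S$ is a Jacobi matrix, the second factor is upper triangular with
positive diagonal. This is therefore the QR factorization of $K$, so $U=Q$ and
$S=T$. \eop

For example, if $\Lambda=(3,-2,1)$, then~(\ref{key}) reads
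$120v_1^2=30v_2^2=24v_3^2=\gamma$. Hence
$(v_1^2,v_2^2,v_3^2)=(1,4,5)/10$ and $\gamma=12$, and the construction gives
$(a_1,a_2,a_3)=(2,\sqrt2,\sqrt3)$.

The two corollaries in~\cite{H} follow as well. The first is the statement that
was actually proved above.

\begin{corol}
Taking spectra is a bijection from the Jacobi matrices~(\ref{T}) with all
$a_j>0$ onto the tuples~(\ref{spec}).
\end{corol}

In the second, the prescribed numbers have to be distinct, because~(\ref{spec})
makes the $\lambda_j^2$ distinct.

\begin{corol}
Let $\mu_1>\cdots>\mu_n>0$. Exactly one matrix $A$ of the form~(\ref{A}) with
all $a_j>0$ has a square with spectrum $(\mu_1,\ldots,\mu_n)$, and this square
is a Jacobi matrix.
\end{corol}

\noindent{\bf Proof.} The only tuple~(\ref{spec}) whose squares are the $\mu_j$
is $\lambda_j=(-1)^{j-1}\sqrt{\mu_j}$, so Theorem~\ref{main} gives existence and
uniqueness. A term $A_{ik}A_{kj}$ of $(A^2)_{ij}$ is positive if both $i+k$ and
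$j+k$ lie in $\{n+1,n+2\}$, and is zero otherwise. No $k$ qualifies when
$|i-j|>1$, while $k=n+1-i$ qualifies when $j=i+1$. \eop

\end{document}
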